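# A Branch and Bound method provably better than complete enumeration for 0–1 quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a deterministic Branch and Bound method that solves every unconstrained 0–1 quadratic programming problem with $n$ variables and arbitrary integer coefficients, including weighted Max-Cut, in time $2^{59n/60}<1.978^n$ times a polynomial in the input length. The same bound holds for the size of a Branch and Bound tree that uses only the standard linear programming relaxation and branches on general disjunctions in the original and product variables. The method extends to any objective of degree at most three over a box with $V$ integer points, subject to at most $\mu\log_2V$ linear inequalities. The time is then $V^{1-\varepsilon}$ times a polynomial, for a very small $\varepsilon>0$ depending only on $\mu$. The algorithms use exponential space.

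*Keywords:* 0–1 quadratic programming; Nonconvex integer programming; Branch and Bound; Complete enumeration; Max-Cut

## 1. Introduction

Branch and Bound is the usual exact method for NP-hard discrete optimization, but its advantage over complete enumeration is mostly observed rather than proved. Zhu [24] asked for a Branch and Bound method that is provably better in the worst case. For a separable quadratic objective with linear constraints and $2^l$ values per variable, he reduced the $2^{nl}$ points of enumeration to $O((2^n-1)^l)$ boxes. This gives no asymptotic saving for 0–1 variables. He left the 0–1 quadratic problem and the general nonconvex integer quadratic problem for future research.

Much of what is known about the worst case is negative. Exponential trees can be necessary with variable branching [16] and with general disjunctions [8,9,12]. Positive results cover random integer programs [10], integer quadratic programs in fixed dimension [4], sparse instances of Max-Cut [21] and several special dense classes [17]. We know of no earlier Branch and Bound method with an exponential saving on all 0–1 quadratic programs.

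Savings have been obtained by algebraic methods. Williams [22] solves the problem in time about $W2^{\omega n/3}$, where $W$ bounds the coefficients and $\omega$ is the exponent of matrix multiplication. For large coefficients his reduction leads to a min-plus product, for which [23] gives time $2^{n-\Omega(\sqrt n)}$. The truly subcubic algorithm announced in [3] gives a small exponential saving for coefficients of $O(n)$ bits. For cubic objectives, Max-3-SAT was solved in time $2^{n-n/\operatorname{polylog}n}$ in [2], and the absence of an exponential saving has been used as a hardness hypothesis [1,18]. A recent preprint [20] announces that the Exponential Time Hypothesis is false. We have not consulted it and do not use it.

In this paper we consider the problems

$$
(QP)\qquad \min\{f(x):x\in\{0,1\}^n\},\qquad \deg f\le2,
$$

$$
(CP)\qquad \min\{f(x):a_j^Tx\le b_j,\ j=1,\dots,m,\ x\in X\cap\mathbb Z^n\},\qquad \deg f\le 3,
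$$

where all data are integers and $X$ is a bounded box with $V$ integer points. No convexity, separability or sparsity is assumed. The notation $O^*$ hides a polynomial in the input length. We prove the following.

- A deterministic Branch and Bound algorithm solves $(QP)$ in time $O^*(2^{59n/60})$ (Theorem 5). For unrestricted coefficients we know of no earlier bound this low by any method.
- The standard linearization of $(QP)$ always has a Branch and Bound tree of that size, with linear programming bounds and general disjunctions (Theorem 6).
- If $m\le\mu\log_2V$ for a fixed $\mu$, a deterministic Branch and Bound algorithm solves $(CP)$ in time $O^*(V^{1-\varepsilon(\mu)})$ (Theorem 7). This includes weighted Max-3-SAT.

The main idea is that good solutions of the subproblems on disjoint sets of variables can interact strongly only if the optimum lies far below the typical objective value. We therefore branch on translates of sets of good solutions. On each branch the objective is separable up to an error, and only exponentially few points, relative to $2^n$, are within that error of the optimum.

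Several ingredients are classical: sorted half-lists [14], differences of the objective that separate [11], covering by translates [19], and the Cauchy–Schwarz count of cubes [13]. A related dichotomy between few solutions and additive structure is used for Subset Sum in [5]. Our treatment of constraints combines Zhu's deletion of one sub-box with unbalanced splitting, which Impagliazzo et al. [15] used for 0–1 linear programs.

Section 2 constructs the branch method. Section 3 states and analyzes the algorithm. Section 4 implements it with linear programming bounds, and Section 5 treats $(CP)$.

## 2. Branch method

We work with variables in $\{-1,1\}$ and write $f^*$ for the optimal value.

A *box* is a set $S\times T\times\{y\}$. Here the coordinates are divided into three sets, $S$ and $T$ are lists of sign vectors on the first two, and $y$ is a sign vector on the third. A *decomposition* is a partition of the feasible set into boxes, together with a function $L\le f$ that has the form $\alpha(s)+\beta(t)$ on each box, with $\alpha,\beta$ computable in polynomial time. Its *size* is the sum of $|S|+|T|$ over the boxes. A point $x$ is *open* if $L(x)\le f^*$. We seek a decomposition of small size with few open points.

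For $c\in\{-2,0,2\}^k$, let $z(c)$ be the number of zero coordinates of $c$. If $A\subseteq\{-1,1\}^k$, then every sign vector $s\in c+A$ has $s_i=c_i/2$ wherever $c_i\ne0$. So these vectors lie in a subcube of dimension $z(c)$.

**Lemma 1.** *Let $A=-A$ be a nonempty subset of $\{-1,1\}^k$. In time $2^k|A|\operatorname{poly}(k)$ one can find $C\subseteq\{-2,0,2\}^k$ such that $\{-1,1\}^k\subseteq C+A$, every $c\in C$ has $z(c)\ge k/2$, and*

$$\sum_{c\in C}2^{z(c)}\le 2(k+1)\,4^k/|A|.$$

**Proof.** Consider covering the cube by the sets $c+A$ with $z(c)\ge k/2$, at cost $2^{z(c)}$ each. Since $A=-A$, every $s$ agrees in at least $k/2$ coordinates with at least half of the points $w\in A$. The corresponding vectors $c=s-w$ are distinct. So the uniform weight $2/|A|$ is a fractional cover. Its cost is at most $2\cdot4^k/|A|$, because $2^{z(c)}$ sums to $4^k$ over all $c$.

The greedy algorithm exceeds the fractional optimum by a factor of at most $1+\ln2^k\le k+1$ [7]. With a priority queue, its time is nearly linear in the at most $2^k|A|$ incidences. $\square$

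Order $C$ as the greedy algorithm selects it, and assign each $s$ to the first $c$ with $s\in c+A$. This partitions the cube into nonempty *clusters* $S_c\subseteq c+A$.

In the next lemma, sign vectors are multiplied coordinatewise.

**Lemma 2.** *Let $Y\subseteq\{-1,1\}^n$ have density $\rho$, and let $H_1,\dots,H_K$ be subgroups of $\{-1,1\}^n$. Choose $x\in\{-1,1\}^n$ and $d_a\in H_a$ uniformly and independently. With probability at least $\rho^{2^K}$, all the points $x\prod_{a\in U}d_a$, $U\subseteq\{1,\dots,K\}$, lie in $Y$.*

**Proof.** The expected density of $Y\cap d_1Y$ is the mean square of the densities of $Y$ in the cosets of $H_1$, so it is at least $\rho^2$. Apply induction to $Y\cap d_1Y$ and use Jensen's inequality. $\square$

Now we normalize $(QP)$. Pass to $\pm1$ variables, clear denominators and drop the constant term. Multiply the linear terms by one new variable, and add unused variables so that $n=60g$ for an integer $g$. Then

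$$f(x)=\sum_{i<j}q_{ij}x_ix_j$$

with integer $q_{ij}$. Finally replace $q_{ij}$ by $4^{n+1}q_{ij}+2^{i+j}$. The added form has absolute value less than $4^{n+1}/2$, so every new minimizer is an old one.

Let $f_J$ be the part of $f$ involving only the coordinates in $J$. The added form determines $(\sum_{i\in J}2^iw_i)^2$, so $f_J(w)=f_J(w')$ holds only for $w'=\pm w$. For vectors $s,t$ on disjoint sets $I,J$, put $Q(s,t)=\sum_{i\in I,j\in J}q_{ij}s_it_j$, where $q_{ji}=q_{ij}$.

We partition the cube as follows.

**(1)** Divide the coordinates into $20g$ triples. Call $J$ *admissible* if it is a union of triples and $2g\le|J|\le30g$. For admissible $J$, put

$$\rho(J)=\max\{2^{\,g-\lfloor|J|/2\rfloor},\,2^{-4g}\}.$$

Let $A_J$ consist of the $\rho(J)2^{|J|}$ sign vectors with the smallest values of $f_J$, and let $\theta(J)$ be the largest of these values. This number of vectors is even, so $A_J=-A_J=\{w:f_J(w)\le\theta(J)\}$.

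**(2)** Among all partitions of the coordinates into four admissible sets $J_1,\dots,J_4$, choose one minimizing

$$\Theta=\theta(J_1)+\dots+\theta(J_4).$$

Such partitions exist, for example with $|J_a|=15g$. Write $A_a=A_{J_a}$ and $k_a=|J_a|$.

**(3)** Let $\eta$ and $\eta'$ be the maxima of $|Q|$ on $A_1\times A_2$ and on $A_3\times A_4$. Exchange the two pairs if necessary so that $\eta\le\eta'$.

**(4)** Apply Lemma 1 to $A_1$ and $A_2$, obtaining clusters $S_c$, $c\in C_1$, and $T_{c'}$, $c'\in C_2$. The boxes are the sets $S_c\times T_{c'}\times\{y\}$, where $y$ is any sign vector on $J_3\cup J_4$. On such a box put

$$L(s,t,y)=f(s,t,y)-Q(s-c,\,t-c')-\eta. \tag{1}$$

This partition has the following three properties.

**Theorem 1.** *The boxes and the function (1) form a decomposition with $L\le f\le L+2\eta$. Its size and its construction time are $O^*(2^{59g})$.*

**Proof.** The products $s_it_j$ cancel in (1), so $L=\alpha(s)+\beta(t)$ on each box. Since $s-c\in A_1$ and $t-c'\in A_2$, we have $L\le f\le L+2\eta$.

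By Lemma 1, for $a=1,2$,

$$\sum_{c\in C_a}2^{z(c)}=O(n2^{k_a+4g}),\qquad |C_a|=O\big(n\min\{2^{k_a-g},\,2^{k_a/2+4g}\}\big). \tag{2}$$

Hence the size is

$$2^{n-k_1-k_2}\big(2^{k_1}|C_2|+2^{k_2}|C_1|\big)=O(n2^{59g}).$$

Part (1) examines at most $2^{20g}2^{30g}$ vectors, and part (2) at most $4^{20g}$ partitions. Part (3) examines $O(2^{56g})$ pairs, because any two of the four sets omit at least $4g$ coordinates. In part (4), $2^{k_a}|A_a|\le\max\{2^{46g+1},2^{56g}\}$. $\square$

**Theorem 2.** *We have $f^*+2\eta\le\Theta$. Consequently every open point satisfies $f(x)\le\Theta$.*

**Proof.** By symmetry of the sets $A_a$, there are $w_a\in A_a$ with $Q(w_1,w_2)=-\eta$ and $Q(w_3,w_4)=-\eta'$. The mean of $f$ at $(w_1,w_2,w_3,w_4)$ and $(w_1,w_2,-w_3,-w_4)$ is

$$\sum_a f_{J_a}(w_a)-\eta-\eta'\le\Theta-2\eta .$$

This mean is at least $f^*$. The second claim follows from $f\le L+2\eta$. $\square$

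**Theorem 3.** *At most $2^{59g+1}$ points satisfy $f(x)\le\Theta$.*

**Proof.** Let $Y$ be the set of these points and $\rho$ its density. Choose $x$ uniformly, and choose $d,e$ uniformly from the group of sign vectors that are constant on each triple. By Lemma 2, the four points $x,xd,xe,xde$ all lie in $Y$ with probability at least $\rho^4$.

The values of $(d_i,e_i)$ divide the coordinates into four classes $I_1,\dots,I_4$. The mean of the monomial $x_ix_j$ over the four points is $x_ix_j(1+d_id_j)(1+e_ie_j)/4$. Thus the mean of $f$ is $\sum_af_{I_a}(x_{I_a})$.

Suppose that the four points lie in $Y$ and all classes are admissible. The minimality of $\Theta$ gives

$$\sum_af_{I_a}(x_{I_a})\le\Theta\le\sum_a\theta(I_a),$$

so $x_{I_a}\in A_{I_a}$ for some $a$. Therefore $\rho^4\le4P$, where $P$ is the probability that a given class $I$ is inadmissible or has $x_I\in A_I$.

Each triple belongs to $I$ independently with probability $1/4$, and $x$ is independent of $I$. Hence

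$$\Pr(|I|>30g)\le3^{-10g}\,\mathbb E\,3^{|I|/3}=(3/4)^{10g}\le2^{-4g},$$

$$\mathbb E\,2^{-|I|/2}=\Big(\tfrac34+\tfrac14\,2^{-3/2}\Big)^{20g}\le2^{-5g}.$$

The last step uses $0.8384<2^{-1/4}$.

Given $I$ with $|I|\le30g$, the event defining $P$ has probability at most $2\cdot2^{g-|I|/2}+2^{-4g}$. This includes the case $|I|<2g$, where the expression exceeds $1$. So $P\le4\cdot2^{-4g}$, and $\rho\le2\cdot2^{-g}$. $\square$

## 3. A prototype Branch and Bound algorithm

The following algorithm applies to any decomposition. A *node* is a set $\{s\}\times\{t_j,t_{j+1},\dots\}\times\{y\}$ inside a box whose list $T$ is sorted by increasing $\beta$. Its lower bound is $\alpha(s)+\beta(t_j)$.

**The prototype Branch and Bound algorithm**

**Step 1:** Construct the decomposition, and sort the list $T$ of every box. Set $\bar f=+\infty$.

**Step 2:** Branch every box into the nodes $\{s\}\times T\times\{y\}$, $s\in S$. Put them in a priority queue ordered by lower bound.

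**Step 3:** If the queue is empty, or its least bound is at least $\bar f$, stop and output $\bar f$ and the recorded point.

**Step 4:** Remove a node of least bound, and branch it into its first point $x$ and the rest. If $f(x)<\bar f$, set $\bar f=f(x)$ and record $x$. Return the rest to the queue if it is nonempty. Go to Step 3.

**Remark 1.** The algorithm needs neither $f^*$ nor an initial solution. An output of $+\infty$ means that the problem is infeasible.

**Theorem 4.** *Given a decomposition of size $E$ with $N$ open points, the algorithm solves the problem in time $O^*(E+N)$.*

**Proof.** Every unexamined feasible point lies in a node of the queue, and the bounds are valid. So the output is correct.

Points are examined in nondecreasing order of $L$, and every optimal point is open. Once all open points have been examined, $\bar f=f^*$ and every remaining bound exceeds $f^*$. Thus Step 4 is executed at most $N$ times. Sorting and Step 2 take time $O^*(E)$. $\square$

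**Theorem 5.** *With the branch method of Section 2, the algorithm solves every instance of $(QP)$ in time $O^*(2^{59n/60})$.*

**Proof.** By Theorems 1–3, the construction time, the size and the number of open points are all $O^*(2^{59g})$. Normalization adds at most $60$ variables. Apply Theorem 4. $\square$

## 4. Implementation with linear programming bounds

The nodes above are described by long lists. We now show that ordinary linear programming nodes suffice.

The *standard relaxation* of $(QP)$ has variables $0\le\xi_i\le1$ and product variables $\xi_{ij}$ with

$$\max\{0,\xi_i+\xi_j-1\}\le\xi_{ij}\le\min\{\xi_i,\xi_j\}.$$

A *general Branch and Bound tree* [6,9] branches on disjunctions $\pi^T\xi\le\pi_0$ or $\pi^T\xi\ge\pi_0+1$, with $\pi,\pi_0$ integral and $\xi$ the vector of all these variables. It *solves* the problem if the relaxation at every leaf is infeasible or has value at least $f^*$.

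**Theorem 6.** *Every instance of $(QP)$ is solved by a general Branch and Bound tree on the standard relaxation with $O^*(2^{59n/60})$ nodes. The tree can be constructed within the same time bound.*

**Proof.** First let $f$ be normalized as in Section 2, and compute $f^*$ by Theorem 5.

Put $x_i=2\xi_i-1$. Each multilinear quadratic $h(x)$ with integer coefficients corresponds to an integral affine function $\hat h(\xi)$. On the relaxation, $\widehat{x_ix_j}$ lies in $[-1,1]$, and it equals $x_ix_j$ as soon as one factor is fixed to $\pm1$.

For a partial assignment $\sigma$, let $D_\sigma$ be the affine function counting disagreements with $\sigma$. It is nonnegative on the relaxation, and $D_\sigma\le0$ enforces $\sigma$. Write $D_c$ for the assignment $s_i=c_i/2$ on the support of $c$. Let $M$ be a sufficiently large integer of polynomial length.

To *add a cut* $h\ge\tau$, we branch on $h\le\tau-1$ or $h\ge\tau$, and show that the first side is infeasible. The tree has five stages.

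*(a) Select the clusters.* A sign vector $s$ lies in $c+A_1$ exactly when

$$f_{J_1}(s-c)+MD_c(s)\le\theta(J_1).$$

Branch on the linearizations of these inequalities in the order of $C_1$, continuing on the side where they fail. Close the last branch, where all fail, by enumerating $s$. In the branch for $c$, add the cut $D_c\le0$, whose other side is infeasible since $M$ is large. Then do the same for $t$.

In the resulting branch $(c,c')$, fixing $s\notin S_c$ or $t\notin T_{c'}$ makes the relaxation infeasible.

*(b) Exclude useless prefixes.* Order the $z(c)$ free coordinates of $s$. For each prefix $\sigma$ that no point of $S_c$ extends, add the cut $D_\sigma\ge1$ by enumerating the completions of $\sigma$. Do the same for $t$. By (2), stages (a) and (b) use

$$O^*\big(|C_2|2^{k_1+4g}+|C_1|2^{k_2+4g}\big)=O^*(2^{53g})$$

nodes in total. From now on, enumerating $s$ takes $O(n|S_c|)$ nodes, and enumerating $t$ takes $O(n|T_{c'}|)$.

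*(c) Bound the interaction.* Add the cut $\hat Q(s-c,t-c')\ge-\eta$ by enumerating $s$ and $t$. Over all $(c,c')$ this takes $O^*(2^{k_1+k_2})=O^*(2^{56g})$ nodes. Then enumerate $y$. Each resulting node corresponds to one box, and by (1) its relaxation implies $\hat f\ge\hat\alpha+\hat\beta$.

*(d) Bound $\beta$ on prefixes.* For a prefix $\sigma$ of a point of $T_{c'}$, let $\beta_\sigma$ be the least value of $\beta$ on the points of $T_{c'}$ extending it. In order of decreasing length, add the cuts

$$\hat\beta+MD_\sigma\ge\beta_\sigma .$$

To refute the other side, branch on $D_\sigma\ge1$ or $D_\sigma\le0$. The first case is infeasible since $M$ is large. In the second case, if $\sigma$ is complete then $\hat\beta=\beta_\sigma$, a contradiction. Otherwise branch on the next coordinate. Each child then contradicts a cut for a longer prefix, from this stage or from (b). This takes $O(n|T_{c'}|)$ nodes per box.

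*(e) Finish.* Enumerate $s$, and then branch on the coordinates of $t$. A prefix $\sigma$ is a leaf if it was excluded in (b), or if $\alpha(s)+\beta_\sigma\ge f^*$. Every other prefix extends to an open point. A complete assignment has relaxation value at least $f^*$.

Stages (d) and (e) use $O(n(E+N))$ nodes in total, with $E,N$ as in Theorem 4. This proves the bound for normalized $f$.

To undo the perturbation, let $f_0$ be the unperturbed form, and branch first on $\hat f_0\ge f_0^*$ or $\hat f_0\le f_0^*-1$. On the second side $\hat f<4^{n+1}(f_0^*-\frac12)<f^*$, so all leaves of the tree above are infeasible there. Finally set the added variables equal to $1$. This is an integral affine map of the original relaxation into the enlarged one, so it turns the tree into a tree for the original problem. $\square$

**Remark 2.** Branching on the variables $\xi_i$ alone cannot achieve this. Take $f=\sum_{i<j}x_ix_j$ with $n$ even, which has $\binom n{n/2}$ optimal points. Suppose that a subcube contains more than $n$ of them. Then one of them has two free coordinates equal to $1$ and two equal to $-1$. Setting these four coordinates to $0$ and their six linearized products to $-1$ gives relaxation value $f^*-4$. So at least $\binom n{n/2}/n$ leaves are needed.

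## 5. Cubic objectives, linear constraints and integer variables

A *list problem with $K$ blocks* asks for the minimum of a multilinear polynomial $f$ over $Z=Z_1\times\dots\times Z_K$. Here the $n$ coordinates are divided into $K$ blocks, and $Z_a$ is an explicit nonempty list of sign vectors on block $a$. Vectors on subsets of the coordinates are extended by zeros.

The restriction on the degree enters through one identity. Let $\deg f\le3$, and let $w_1,w_2,\dots$ be independent random vectors with mean zero, supported on disjoint sets. Then for every real vector $u$,

$$\mathbb E f\Big(u+\sum_iw_i\Big)=f(u)+\sum_i\big(\mathbb E f(u+w_i)-f(u)\big). \tag{3}$$

Indeed, a monomial of degree at most three that involves two or more of the $w_i$ is linear in one of them.

The next lemma replaces Theorems 2 and 3.

**Lemma 3.** *Fix $r\ge2$ and $0<\delta<1/4$, and put $R=3\cdot2^r$ and $K=rR$. There is $\varepsilon>0$ with the following property. Consider a list problem of degree at most three with $K$ blocks of size $k$, where $20$ divides $k$. In time $O^*(2^{0.9n})$ one can either conclude that $|Z|=O(2^{n-\varepsilon k})$, or find*

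- *disjoint coordinate sets $J_1,\dots,J_r$ with $k/4\le|J_a|\le k$,*
- *sets $A_a=-A_a\subseteq\{-1,1\}^{J_a}$ of density at least $2^{-\delta k}$,*
- *a vector $u$, an affine function $\ell$ and a number $\eta\ge0$,*

*such that*

$$0\le f(u+w)-\ell(w)\le\eta\quad\text{for all }w\in A_1\times\dots\times A_r, \tag{4}$$

$$|\{x\in Z:f(x)<f^*+3\eta\}|=O(2^{n-\varepsilon k}). \tag{5}$$

**Proof.** Divide each block into bundles of $20$ coordinates. A *candidate* is a vector $u\in\{-1,0,1\}^n$ whose zero set $J_a$ in each block $a$ is a union of bundles with $|J_a|\ge k/4$. There are at most $2^{n/20+3n/4}$ candidates. For each one, with $u_a$ its restriction to block $a$, put

$$W_a=\{w\in\{-1,1\}^{J_a}:u_a+w,\ u_a-w\in Z_a\},$$

$$e_a(w)=\tfrac12\big(f(u+w)+f(u-w)\big)-f(u).$$

Let $A_a$ be a symmetric set of $2^{|J_a|-\lfloor\delta k\rfloor}$ elements of $W_a$ with the smallest values of $e_a$, and let $\theta_a$ be the largest of these values. If $W_a$ has too few elements, put $A_a=W_a$ and $\theta_a=+\infty$. Let $\Theta$ be the minimum of $f(u)+\sum_a\theta_a$ over all candidates. Since $k\le n/24$, it can be computed in time $O^*(2^{0.9n})$.

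We first bound the density $\rho$ in $\{-1,1\}^n$ of $Y=\{x\in Z:f(x)<\Theta\}$. Choose $x$ uniformly from the cube, and select each bundle independently with probability $1/2$. Let $u$ be $x$ with the selected coordinates set to zero, and let $w_a$ be the selected part of $x$ in block $a$. By Lemma 2, with probability at least $\rho^{2^K}$, all points $u\pm w_1\pm\dots\pm w_K$ lie in $Y$.

Suppose that this happens and that $u$ is a candidate. Then every $w_a\in W_a$, and (3) gives

$$f(u)+\sum_ae_a(w_a)<\Theta\le f(u)+\sum_a\theta_a .$$

So $w_a\in A_a$ for some $a$. Given $u$, each $w_a$ is uniform. By Hoeffding's inequality, $|J_a|<k/4$ has probability at most $e^{-k/160}$. Therefore

$$\rho^{2^K}\le K\big(e^{-k/160}+2^{-\lfloor\delta k\rfloor}\big),$$

and $|Y|=O(2^{n-\varepsilon k})$. If $\Theta=+\infty$, then $Y=Z$ and we are done.

Otherwise fix a candidate attaining $\Theta$, and divide the blocks into $R$ groups of $r$. For a group $G$, put

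$$A_G=\prod_{a\in G}A_a,\qquad\theta_G=\sum_{a\in G}\theta_a .$$

Let $\lambda_G$ be the minimum of $\mathbb Ef(u+w)-f(u)$ over all distributions of $w$ on $A_G$ with mean zero. Random signs on the blocks, together with (3), show that $\lambda_G\le\theta_G$.

Take independent optimal distributions for all groups. The resulting point always lies in $Z$, so (3) gives $f^*\le f(u)+\sum_G\lambda_G$. Hence the group with the smallest $\theta_G-\lambda_G$ satisfies

$$\theta_G-\lambda_G\le(\Theta-f^*)/R .$$

By linear programming duality, there is an affine $\ell$ with $\ell(0)=f(u)+\lambda_G$ and $f(u+w)\ge\ell(w)$ on $A_G$. The dual program has at most $n+1$ variables and $2^{n/R}$ constraints. The ellipsoid method solves it in time $O^*(2^{n/R})$, with a solution of polynomial length.

For $w\in A_G$, average the nonnegative function $f(u+w)-\ell(w)$ over the $2^r$ sign changes of the blocks. By (3), the average is at most $\theta_G-\lambda_G$. So (4) holds for the blocks of $G$, with $\eta=2^r(\theta_G-\lambda_G)$. Finally $f^*+3\eta\le\Theta$, which gives (5). $\square$

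Say that a decomposition has *quality* $(\kappa,E)$ if its size is at most $E$ and, for every real $\Delta$,

$$|\{x:L(x)\le f^*+\Delta\}|\le E+|\{x:f(x)\le f^*+\kappa\Delta\}| .$$

Here $x$ ranges over the feasible set. The decomposition of a set $Z$ into single points, with $L=f$, has quality $(\kappa,2|Z|)$ for every $\kappa$.

**Lemma 4.** *Let the feasible set be partitioned into cells, and let $\kappa\ge1$. Suppose that on cell $i$ we have $f_i\le f\le f_i+\eta$ and a decomposition for $f_i$ of quality $(\kappa,E_i)$. Then their union is a decomposition for $f$, and for every real $\Delta$,*

$$|\{L\le f^*+\Delta\}|\le\sum_iE_i+|\{f\le f^*+\kappa(\Delta+\eta)\}| .$$

**Proof.** The minimum $f_i^*$ on cell $i$ is at least $f^*-\eta$. Apply the quality bound with $\Delta_i=f^*+\Delta-f_i^*\le\Delta+\eta$. A point with $f_i\le f_i^*+\kappa\Delta_i$ has

$$f\le f^*+\Delta+\eta+(\kappa-1)\Delta_i\le f^*+\kappa(\Delta+\eta).\qquad\square$$

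**Lemma 5.** *For $d=1,2,3$ there are constants $K_d\ge2$ and $0<\varepsilon_d\le1$ with the following property. Every list problem of degree at most $d$, with $K_d$ blocks of size at least $k$ each, has a decomposition of quality $(3/(4-d),\,O^*(2^{n-\varepsilon_dk}))$. It can be constructed in time $O^*(2^{n-\varepsilon_dk})$.*

**Proof.** For $d=1$, take $K_1=2$, the single box $Z_1\times Z_2$, and $L=f$.

Let $d\ge2$. We use Lemma 3 with $r=K_{d-1}$ and $\delta=\varepsilon_{d-1}/(16r)$, and let $K_d$ be its number of blocks. For bounded $k$, single points suffice. Otherwise round $k$ down to a multiple of $20$, and enumerate all but $k$ coordinates of every block. By Lemma 4 with $\eta=0$, we may assume that all blocks have size $k$.

If Lemma 3 shows that $Z$ is small, use single points. Otherwise apply Lemma 1 to $A_1,\dots,A_r$, and put $J=J_1\cup\dots\cup J_r$. Form a cell of $Z$ by fixing all coordinates outside $J$ and choosing one cluster $S_{c_a}$ for each $a$. Discard the empty cells.

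The sets $J_a$ lie in different blocks. So each cell is a product of $r$ lists, on $z(c_a)\ge k/8$ free coordinates each. Writing $\nu$ for the total number of free coordinates of a cell, Lemma 1 gives

$$\sum_{\text{cells}}2^\nu=O^*(2^{n+r\delta k}). \tag{6}$$

On a cell, put $c=(c_1,\dots,c_r)$ and

$$f_1(x)=f(x)-f(u+x_J-c)+\ell(x_J-c).$$

By (4), $f_1\le f\le f_1+\eta$. The terms of degree $d$ in $x_J$ cancel, so $f_1$ is multilinear of degree at most $d-1$ in the free coordinates.

Apply the induction hypothesis to every cell. By (6) and the choice of $\delta$, the total time and the sum of the quality bounds are $O^*(2^{n-\varepsilon_{d-1}k/16})$.

Now apply Lemma 4 with $\kappa=3/(5-d)$. If $\kappa(\Delta+\eta)<3\eta$, its last term is $O(2^{n-\varepsilon k})$ by (5). Otherwise $\eta\le\kappa\Delta/(3-\kappa)$, and so

$$\kappa(\Delta+\eta)\le\frac{3\kappa}{3-\kappa}\,\Delta=\frac{3}{4-d}\,\Delta .$$

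Thus the lemma holds with $\varepsilon_d=\min\{\varepsilon,\varepsilon_{d-1}/16\}$. $\square$

Next we remove the constraints by a preliminary branching.

**Lemma 6.** *Fix $K\ge2$, $\mu\ge1$ and $0<\delta\le1/4$. There is $\varepsilon>0$ with the following property. Let the coordinates of $\{-1,1\}^n$ form $K$ equal blocks. The solution set of at most $\mu n$ linear inequalities can be partitioned, in time $O^*(2^{(1-\varepsilon)n})$, into at most $2^{\delta n}$ products of $K$ lists and $O(2^{(1-\varepsilon)n})$ single points.*

**Proof.** Assume that $n=Kk$ is large, and add trivial inequalities so that $m=\lceil\mu n\rceil$. Put $D=4m$, and let $p>0$ be a small constant with $(1-2p)^K\ge1/2$.

A node is a product $\prod_aZ_a$ with an index $j$, such that all inequalities before the $j$th hold on it. The root is the cube with $j=1$.

At a node, sort each $Z_a$ by its contribution to the left side of inequality $j$. Split it into an upper part $Z_a^+$ of size $\lceil p|Z_a|\rceil$ and the rest $Z_a^-$. This gives $2^K$ children. Let $\tau_a$ be the least contribution in $Z_a^+$.

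1. If $\sum_a\tau_a>b_j$, the child $\prod_aZ_a^+$ is infeasible, and we delete it.
2. Otherwise inequality $j$ holds on $\prod_aZ_a^-$, and this child receives the index $j+1$.

All other children keep the index $j$. A node with index $m+1$ is output as a product. Any other node is *abandoned* if it has depth $D$, or if more than $4pKD$ upper parts were chosen on its path. The points of abandoned nodes are tested one by one.

Each path chooses at most $5pKD$ upper parts. For small $p$, induction along a path shows that every list has size at least

$$2^kp^{5pKD}(1-2p)^D\ge2^{k/2},$$

and that every upper part has relative size between $p$ and $2p$. Also, for small $p$, the number of nodes is at most

$$(D+1)\sum_{i\le5pKD}\binom{KD}i\le2^{\delta n}.$$

Each node takes time $O^*(2^{n/2})$.

It remains to count the abandoned points. Follow a uniformly random point down the tree. Conditionally on reaching a node, it is uniform in that product. By the Chernoff bound, it chooses more than $4pKD$ upper parts with probability at most $e^{-2pKD/3}$.

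If it is abandoned at depth $D$, one of two things has happened. Either it survived $m$ steps of type 1, which has probability at most $(1-p^K)^m$. Or it advanced its index fewer than $m$ times in $3m$ steps of type 2. Each such step advances with conditional probability at least $1/2$, so this has probability at most $e^{-m/6}$. All three bounds are $2^{-\Omega(n)}$. $\square$

**Theorem 7.** *For every fixed $\mu\ge1$ there is $\varepsilon>0$ such that the prototype algorithm, with the branch method of this section, solves every instance of $(CP)$ with $m\le\mu\log_2V$ in time $O^*(V^{1-\varepsilon})$.*

**Proof.** First let the variables be binary. Pass to $\pm1$ variables with a multilinear objective and integer coefficients, and pad $n$ to a multiple of $K_3$. Replace $f$ by $2^{n+2}f+\sum_i2^ix_i$, so that there is at most one minimizer.

Apply Lemma 6 with $K=K_3$ and $\delta=\varepsilon_3/(2K_3)$, and then apply Lemma 5 to each product. Together with the single points, this gives a decomposition whose size and construction time are $O^*(2^{(1-\varepsilon)n})$. By Lemma 4 with $\eta=\Delta=0$, the number of open points obeys the same bound. Apply Theorem 4.

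In general, suppose that variable $i$ takes $N_i$ values. Branch its range into intervals whose sizes are the powers of two in the binary expansion of $N_i$. If there are $t$ intervals, then $N_i\ge2^t-1\ge t^{3/2}$. So $X$ is split into at most $V^{2/3}$ sub-boxes.

The sub-boxes with at most $V^{1/4}$ points contain at most $V^{11/12}$ points in total, and we enumerate them. Every other sub-box has $2^\nu>V^{1/4}$ points. Binary expansion turns it into a problem of degree at most three with $\nu$ binary variables and at most $4\mu\nu$ constraints. By the first part, it is solved in time $O^*(2^\nu V^{-\varepsilon'/4})$ for some $\varepsilon'>0$ depending only on $\mu$. Summing over the sub-boxes proves the theorem. $\square$

## 6. Discussions and conclusions

Branch and Bound can be exponentially better than complete enumeration on every unconstrained 0–1 quadratic program, even with the standard linear programming bound, provided that general disjunctions are allowed. With the list-based bounds, an exponential saving also holds for quadratic and cubic integer programs whose number of linear constraints is $O(\log V)$. Within these restrictions on the constraints, this answers the two questions on quadratic programming left in [24].

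These are worst-case guarantees, and no claim is made about practical speed. The algorithms use exponential space, the exponent $59/60$ is not optimized, and the saving in Theorem 7 is extremely small. The proof stops at degree three because identity (3) fails for monomials such as $x_1x_2x_3x_4$. Two natural problems remain: to treat higher degrees by Branch and Bound, and to find the best exponent in Theorem 6.
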